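# Sharp Wasserstein Generalization Rates for Message Passing with Uncertain Node Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Chernikova et al. (2026) bound the $p$-Wasserstein distance between the empirical and population loss distributions of a Simple Graph Convolution whose node features are random Gaussian measures. Their bound decays logarithmically in the number $N$ of training nodes. It is vacuous when the chromatic number $\chi$ of the dependency graph is comparable to $N$. We determine the worst-case order of this distance. First, under their hypotheses, $W_p^p$ is at most of order $\sqrt{\chi/N}$ in every feature dimension. Second, dependence created by message passing costs much less than arbitrary dependence. If the raw node data are independent, then $\chi$ drops out for $p\ge2$, and for $p>3/2$ in bounded dimension. Below these thresholds we find the exact powers of $\chi$. For example, in bounded dimension the worst-case order of $W_1$ is $\min\{\chi^{1/4}N^{-1/2},N^{-1/3}\}$. All these rates follow from one bound. For a fixed number of classes it is optimal up to constants for every $p\neq3/2$, and up to a logarithm at $p=3/2$.

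## 1 INTRODUCTION

When node features are measured with noise, the loss of a message passing neural network (MPNN) at a node is a probability measure. Generalization then means that the average $\widehat{\mathbb P}$ of these measures over the training nodes is close to its population counterpart $\mathbb P$. For the Simple Graph Convolution (SGC) with Gaussian features in $\mathbb R^{f_0}$, Theorem 6 of Chernikova et al. (2026) states that, with probability at least $1-\delta$,

$$W_p(\widehat{\mathbb P},\mathbb P)\le 2C\epsilon+M\sqrt{\frac{\chi}{N}\Big(2(K_\epsilon+1)\log2+2\log\frac1\delta\Big)}.\tag{1}$$

Here $C$ is a Lipschitz constant, $M$ is the diameter of the set of loss measures, and $K_\epsilon$ is a covering number of the sample space. We improve (1) in three ways.

First, we remove the covering number. With the estimate of $K_\epsilon$ that accompanies (1), the right side decays no faster than $(\log N)^{-1/f_0}$. If the feature means range over a ball, even the exact covering number cannot give better than $(\chi/N)^{1/(f_0+2)}$. We obtain the order $\sqrt{\chi/N}$ for $W_p^p$, with no dependence on $f_0$.

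Second, we go below $\sqrt\chi$, which is our main contribution. After $L$ rounds of message passing, any two nodes within distance $2L$ share an input. So $\chi$ can equal $N$ even when the raw data are independent, and the experiments of Chernikova et al. do take $\chi=N$. We show that such dependence affects the loss distribution only at fine scales, and we compute its cost at each scale.

Third, we prove a matching lower bound, using one layer, two classes and the cross-entropy loss.

**Contributions.**

- Theorem 1 bounds $W_p$ uniformly over the weights, for every $p\ge1$. It allows unbounded losses, nonsmooth activations, and nodes that are not identically distributed.
- Theorem 2 shows that the bound is optimal jointly in $N$, $\chi$, $f_0$ and the range of dependence of the raw data, apart from a logarithm at $p=3/2$.
- For independent raw data, $W_2$ converges at the i.i.d. worst-case rate $N^{-1/4}$, whatever the chromatic number, depth and feature dimension.

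Section 2 fixes notation and Section 3 states the results. Section 4 discusses earlier work, and Section 5 lists what remains open. The proofs are in the appendices.

## 2 BACKGROUND

**Simple Graph Convolution.** Let $G$ be a graph on $n$ nodes with adjacency matrix $A$ and degree matrix $D$. The structural update matrix $S=(I+D)^{-1/2}(I+A)(I+D)^{-1/2}$ has nonnegative entries and operator norm $1$. Given features $\xi_j\in\mathbb R^{f_0}$, SGC (Wu et al., 2019) with a pointwise nonlinearity $\sigma$ returns at node $i$ the vector

$$\sigma(W^\top\xi_i^s),\qquad \xi_i^s=\sum_j[S^L]_{ij}\,\xi_j,\qquad W\in\mathbb R^{f_0\times f_L}.$$

In classification, $f_L$ is the number of classes. All vector norms are Euclidean.

**Wasserstein Distance.** Let $X,X'$ be the quantile functions of two probability measures on $\mathbb R$. Their Wasserstein distance satisfies $W_p^p=\int_0^1|X-X'|^p$. The distance $W_1$ is also the largest difference between the two integrals of a $1$-Lipschitz function.

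**Covering Number.** We write $\mathcal N(\epsilon;\mathcal U;\|\cdot\|)$ for the least number of balls of radius $\epsilon$, centered in $\mathcal U$, that cover $\mathcal U$.

## 3 GENERALIZATION GUARANTEES

### 3.1 Settings

The graph is fixed, and its training nodes are $1,\dots,N$. The *data* are random. They consist of the labels $y_j$ and a joint Gaussian law for the features $\xi_j$. We assume that the marginal means and covariances always satisfy

$$\|\mu_j\|^2+\operatorname{tr}\Sigma_j\le R^2.\tag{2}$$

The loss $\ell(\cdot,y)\ge0$ is $C_\ell$-Lipschitz, $\sigma$ is $C_\sigma$-Lipschitz, and $\|W\|_F\le B$. The scale of the loss is

$$\Lambda=C_\ell C_\sigma B\rho R+\max_y\ell(\sigma(0),y),\qquad \rho=\max\Big\{1,\ \max_{i\le N}\sum_j[S^L]_{ij}\Big\}.$$

The product $\rho R$ bounds the size of the updated features. Since $S$ fixes the vector $(\sqrt{d_j+1})_j$, we have $\rho\le\sqrt{(d_{\max}+1)/(d_{\min}+1)}$ for every $L$.

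For fixed $W$, the empirical and population loss measures are

$$\widehat{\mathbb P}_W=\frac1N\sum_{i=1}^N\operatorname{Law}\big(\ell(\sigma(W^\top\xi_i^s),y_i)\mid\text{data}\big),\qquad \mathbb P_W=\mathbb E\,\widehat{\mathbb P}_W.$$

We study

$$\mathcal E_p=\sup_{\|W\|_F\le B}W_p^p(\widehat{\mathbb P}_W,\mathbb P_W),$$

which controls every learning algorithm with weights in this ball. Two parameters describe dependence, one after message passing and one before.

**Definition 1.** *The sample is $\chi$-colorable, where $\chi\le N$, if the training nodes split into at most $\chi$ sets, in each of which the pairs $(\mathbb P_{\xi_i^s},y_i)$ are independent. Here $\mathbb P_{\xi_i^s}$ is the law of $\xi_i^s$ given the data.*

This holds with the chromatic number of any dependency graph of the sample.

**Definition 2.** *The data have block size $\kappa$ if the nodes split into blocks of at most $\kappa$ nodes with two properties. The data of different blocks (labels and joint feature law) are independent. Given the data, the features of different blocks are independent.*

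Independent raw data have $\kappa=1$. The choice $\kappa=n$ imposes no assumption.

### 3.2 Generalization Bounds

For a scale $0<h\le1$, put

$$\Gamma(h)=\frac1h+H(h),\qquad H(h)=f_0\log\Big(1+\frac1{f_0h^2}\Big),$$

$$\mathcal R_p(h)=h^p\min\Bigg\{1,\sqrt{\frac{\min\{\chi,\kappa/h^2\}\,\Gamma(h)}{N}}\Bigg\},\qquad \mathcal R_p=\sup_{0<h\le1}\mathcal R_p(h).\tag{3}$$

Let $\bar\kappa=\min\{\kappa,\chi\}$. Set $\mathcal R_p^+=\mathcal R_p$ for $p\ne3/2$, and $\mathcal R_{3/2}^+=\mathcal R_{3/2}+\sqrt{\bar\kappa/N}\,\log(\chi/\bar\kappa)$.

**Theorem 1 (Upper Bound).** *For each $p\ge1$ there is a constant $C_p$, depending only on $p$, such that $\mathbb E\,\mathcal E_p\le C_p\Lambda^p\sqrt{f_L}\,\mathcal R_p^+$. Moreover, for every $\delta\in(0,1)$, with probability at least $1-\delta$,*

$$\mathcal E_p\le C_p\Lambda^p\Bigg(\sqrt{f_L}\,\mathcal R_p^++\sqrt{\frac{\bar\kappa\log(1/\delta)}{N}}\Bigg).$$

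The proof is in Appendix D. In (3), $\Gamma(h)$ counts the degrees of freedom visible at resolution $h$: there are $1/h$ on the loss axis and $H(h)$ in the weights. The factor $\min\{\chi,\kappa/h^2\}$ replaces the chromatic number. It is the size of the clusters of training nodes that can move together by a distance $h$.

**Theorem 2 (Lower Bound).** *Let $p\ge1$, and let $N\ge\chi\ge1$, $\kappa\ge1$ and $f_0\ge1$ be integers. There is an instance with these parameters for which*

$$\mathbb E\,\mathcal E_p\ge c_p\mathcal R_p,$$

*where $c_p>0$ depends only on $p$. It has $L=B=R=\rho=1$, two classes and the cross-entropy loss. The function $\sigma$ may be ReLU or the identity.*

The proof is in Appendix E. The feature means in this instance depend on a group to which the node belongs, as in a block model.

### 3.3 Explicit Rates

**Corollary 1 (Arbitrary Dependence).** *With no assumption on the block size, with probability at least $1-\delta$,*

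$$\mathcal E_p\le C_p\Lambda^p\sqrt{\frac{\chi\,(f_L+\log(1/\delta))}{N}}.$$

This covers the setting of (1). Regard the structurally updated measures as raw data and take $L=0$, so that $\rho=1$. The uniform exponential moment bound of Chernikova et al. implies (2). If $x\mapsto\sigma(W^\top x)$ is $C_L$-Lipschitz, then considering one output coordinate at a time gives $\operatorname{Lip}(\sigma)\|W\|_F\le\sqrt{f_L}\,C_L$.

The power $p$ in $\mathcal E_p$ is necessary. Take an i.i.d. uniform sample from two Dirac features with different losses. Then $W_p^p$ is a constant times $|\mathrm{Bin}(N,\frac12)/N-\frac12|$, so $W_p$ has order $N^{-1/(2p)}$. In particular, (1) fails for $p>1$ if $K_\epsilon$ is the exact covering number of this finite sample space. Inequality (153) in its proof requires $p=1$.

**Corollary 2 (Independent Raw Data).** *Let $\kappa=1$. Then $\mathcal R_p$ has the following orders.*

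| Feature dimension | $\mathcal R_p$ | $\mathcal R_p^{1/p}$ when $\chi=N$ |
|---|---|---|
| bounded | $N^{-1/2}\min\{\chi,N^{2/3}\}^{(3-2p)_+/4}$ | $N^{-1/\max\{3,2p\}}$ |
| at least $\min\{\chi,\sqrt N\}$ | $N^{-1/2}\min\{\chi,N^{1/2}\}^{(2-p)_+/2}$ | $N^{-1/\max\{4,2p\}}$ |

*The second row is an upper bound in every dimension.*

Both corollaries are proved in Appendix D. For $p\ge2$ and $\kappa=1$, the graph enters Theorem 1 only through the scale $\Lambda$. The bounds for $p=1$ also bound the gap between expected and empirical risk, which is at most $W_1$.

## 4 RELATED WORK

**Generalization with Dependent Nodes.** Bound (1) builds on Vasileiou et al. (2025), who combine the robustness method of Xu and Mannor (2012) with the coloring argument of Janson (2004). Chen et al. (2026) also use a coloring, with a number of colors quadratic in the receptive field. Keriven and Viegas (2026) bound the risk gap on a single latent position graph through bounded differences and covering numbers. Park et al. (2026) bound a transductive risk gap by transport distances between features. Apart from (1), these results concern the risk and not the whole loss distribution.

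**Empirical Measures.** For i.i.d. data and linear projections, Boedihardjo (2024) proves the dimension-free rate $N^{-1/2}$ for $W_1$, and $N^{-1/(2p)}$ for $W_p$ under bounded support. Corollary 1 combines this kind of estimate with Janson's coloring, and is the easier part of our result. Leqi et al. (2022) prove uniform convergence of loss distributions for i.i.d. samples. For one dependent vector satisfying a Poincaré inequality, Bobkov and Götze (2010) obtain the rate $(\log N/N)^{1/3}$ in $W_1$, so the exponent $1/3$ already appears there. Amini and Vinas (2026) give a moment criterion for $W_1$ convergence under dependence. Theorem 1 needs no Poincaré inequality, is uniform over the weights, and treats every $p$ and $\chi$.

**Proof Techniques.** Bounding $W_p$ on the line by smooth test functions is due to Rio (2009); see Bołbotowski and Bouchitté (2025) for $W_2$ in higher dimension. We combine this idea with the parametrization of monotone sets by Minty (1962) and the regularization of Lasry and Lions (1986). Lemma 2 is an abstract form of the symmetrization argument of Maurer and Pontil (2019), which extends Maurer (2016). Summing transport costs over dyadic scales and tail layers is standard (Fournier and Guillin, 2015).

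## 5 CONCLUSION

For a fixed number of classes, formula (3) gives the worst-case Wasserstein generalization error of SGC with uncertain features. We have not removed the logarithm at $p=3/2$, and we do not claim that the factor $\sqrt{f_L}$ is optimal. Sharpness refers to $W_p$, so the risk gap alone may converge faster. When $\kappa<\chi$, our lower bound uses nodes that are not identically distributed, and better rates may hold for identically distributed nodes. Like (1), our results do not cover nonlinearities between rounds of message passing.

## A NOTATION AND STANDARD RESULTS

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants that depend only on $p$. Our processes are continuous on separable index sets, so it suffices to bound their maxima over finite subsets.

**Normalization.** Put $x_j=\xi_j/R$, $T_{ij}=[S^L]_{ij}/\rho$ and $z_i=\sum_jT_{ij}x_j$. The index $i$ always ranges over training nodes. The matrix $T$ is nonnegative, and its row sums and operator norm are at most $1$.

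Rescale the weights so that $\|W\|_F\le1$, and use the loss $\tilde\ell(a,y)=\ell(\sigma(B\rho Ra),y)/\Lambda$ at $a=W^\top z_i$. This divides $\mathcal E_p$ by $\Lambda^p$. The new loss is $1$-Lipschitz in $a$, and $0\le\tilde\ell\le1+\|a\|$.

By (2), Gaussianity and Minkowski's inequality, each moment of $\|x_j\|$ and of $\|z_i\|$ is bounded by a constant depending only on its order. This holds given the data, and hence unconditionally.

The influence of a block $b$ is $\lambda_b=\sum_i\big(\mathbf 1_{i\in b}+\sum_{j\in b}T_{ij}\big)$. Cauchy–Schwarz within each block gives

$$\sum_b\lambda_b^2\le\kappa\big(\sqrt N+\|T^\top\mathbf 1\|\big)^2\le4\kappa N.\tag{4}$$

**Layers of the Loss.** Write $\tilde\ell=\sum_{m\ge0}\ell_m$, where $\ell_m=\min\{(\tilde\ell-m)_+,1\}$. Each $\ell_m$ is $1$-Lipschitz, takes values in $[0,1]$, and vanishes for $\|a\|\le m-1$. Until the last step of the proof of Theorem 1, we fix $m$ and put $w=(1+m)^{-2p}$.

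**Standard Results.** We use two classical facts.

- *Entropy of smooth functions* (van der Vaart and Wellner, 1996, Theorem 2.7.1). Let $k\in\{1,2\}$. Consider the functions on $[0,1]$ whose derivatives of orders $0,\dots,k-1$ are bounded by $1$ and $1$-Lipschitz. This class has $\log\mathcal N(\epsilon)\lesssim\epsilon^{-1/k}$ in the supremum norm.
- *Bounded differences* (McDiarmid, 1989). If a function $F$ of independent variables changes by at most $a_b$ when variable $b$ changes, then $\|F-\mathbb EF\|_{L^q}\lesssim(q\sum_ba_b^2)^{1/2}$ for all $q\ge1$.

## B SMOOTH TEST FUNCTIONS

Gradients and Lipschitz constants of a function $u(a,y)$ refer to $a\in\mathbb R^{f_L}$. Let $\|u\|_{C^1}=\sup|u|+\sup\|\nabla u\|$. Consider a class $\mathcal U$ of functions that vanish for $\|a\|\le m-2$.

- It is *$h$-smooth* if $\|u\|_{C^1}\lesssim1$, each $\nabla u$ is $O(1/h)$-Lipschitz, and $\log\mathcal N(\epsilon;\mathcal U;\|\cdot\|_{C^1})\lesssim1/(h\epsilon)$ for $\epsilon\le1$.
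- It is *$h$-rough* if $\|u\|_\infty\lesssim1$, each $u$ is $O(1/h)$-Lipschitz, and $\log\mathcal N(\epsilon;\mathcal U;\|\cdot\|_\infty)\lesssim1/(h\epsilon)$ for $\epsilon\le1$.

Let $\mathcal L$ be the class of functions $\psi\circ\ell_m$, with $\psi$ being $1$-Lipschitz on $[0,1]$ and $\psi(0)=0$. It is $1$-rough. Define the cost $c_h(t)=\min\{|t|,t^2/h\}$.

**Lemma 1.** *For each $h\in(0,1]$ there are an $h$-smooth class $\mathcal U_h$ and an $h$-rough class $\mathcal V_h$ with the following properties.*

*(i) Let $\pi,\pi'$ be probability measures on pairs $(a,y)$, and let $X,X'$ be the quantile functions of $\ell_m$ under them. Then*

$$\int_0^1c_h(X-X')\le8\sup_{u\in\mathcal U_h}\int u\,d(\pi-\pi').$$

*(ii) $\mathcal L\subseteq\mathcal U_h+h\mathcal V_h$.*

*Proof.* **Construction.** Let $\Phi_h$ consist of the functions $\phi$ on $[0,1]$ such that $\phi(0)=0$, $|\phi'|\le1$ and $\phi'$ is $(2/h)$-Lipschitz. For $\phi\in\Phi_h$ and each fixed label, put $f=\phi\circ\ell_m$ and

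$$\underline f(a)=\inf_{a'}\Big\{f(a')+\frac9h\|a-a'\|^2\Big\},\qquad u_\phi(a)=\sup_{a'}\Big\{\underline f(a')-\frac{18}h\|a-a'\|^2\Big\}.$$

Let $\mathcal U_h=\{u_\phi:\phi\in\Phi_h\}$. The definitions give $\underline f\le u_\phi\le f$. Both operations preserve $1$-Lipschitz continuity and do not increase distances in the supremum norm. In particular $\|u_\phi\|_\infty\le1$.

With $s=\ell_m(a)$ and $r=\|a-a'\|$, Taylor's inequality gives $f(a')\ge f(a)-|\phi'(s)|r-r^2/h$. Minimizing over $r$ in the definition of $\underline f$ yields

$$\phi\circ\ell_m-\frac h{32}(\phi'\circ\ell_m)^2\le u_\phi\le\phi\circ\ell_m.\tag{5}$$

Only points with $r\le h/9$ matter in that infimum. Hence $\underline f=u_\phi=f=0$ for $\|a\|\le m-2$.

**Smoothness.** The function $u_\phi+\frac{18}h\|\cdot\|^2$ is a supremum of affine functions, so it is convex. Likewise, $\underline f-\frac9h\|\cdot\|^2$ is concave. Therefore

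$$u_\phi(a)-\frac{18}h\|a\|^2=\sup_{a'}\Big\{\underline f(a')-\frac9h\|a'\|^2-\frac9h\|a'-2a\|^2\Big\}$$

is concave, as a partial supremum of a jointly concave function. These two properties imply that $\nabla u_\phi$ exists and is $(36/h)$-Lipschitz.

If a function $g$ has a $\beta$-Lipschitz gradient, Taylor's inequality along the gradient gives $\|\nabla g\|^2\le4\beta\|g\|_\infty$. Thus $\|\phi-\tilde\phi\|_\infty\le h\epsilon^2$ implies $\|u_\phi-u_{\tilde\phi}\|_{C^1}\lesssim\epsilon$ for $\epsilon\le1$. The entropy bound with $k=2$ gives $\log\mathcal N(h\epsilon^2;\Phi_h;\|\cdot\|_\infty)\lesssim1/(h\epsilon)$. So $\mathcal U_h$ is $h$-smooth.

**Part (i).** Both $X$ and $X'$ are nondecreasing. Each increment of $X-X'$ is therefore at most the corresponding increment of $X+X'$ in absolute value. Hence $X-X'=v((X+X')/2)$ for a $2$-Lipschitz function $v$, which we extend to $[0,1]$. Define $\phi\in\Phi_h$ by letting $\phi'$ be $v/h$ clipped to $[-1,1]$.

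Fix a point of $(0,1)$ and let $t=X-X'$ there. On the interval between $X'$ and $X$, we have $tv\ge0$ and $|v|\le2|t|$. On the middle half of that interval, $|v|\ge|t|/2$. Consequently,

$$\phi(X)-\phi(X')\ge\tfrac14c_h(t),\qquad h\,\phi'(X)^2\le4c_h(t).$$

Integrate the lower bound in (5) against $\pi$ and the upper bound against $\pi'$. This gives $\int u_\phi\,d(\pi-\pi')\ge(\frac14-\frac18)\int_0^1c_h(X-X')$.

**Part (ii).** Extend $\psi$ as a constant beyond $1$, and put $\psi_h(s)=h^{-1}\int_0^h(\psi(s+t)-\psi(t))\,dt$. Then $\psi_h\in\Phi_h$ and $\|\psi-\psi_h\|_\infty\le h$. Let $\mathcal V_h$ consist of the functions $(\psi\circ\ell_m-u_{\psi_h})/h$. They are $(2/h)$-Lipschitz, and they are bounded by $2$ because of (5). They depend on $\psi$ in a $(3/h)$-Lipschitz way in the supremum norm. The entropy bound with $k=1$ shows that $\mathcal V_h$ is $h$-rough. □

## C UNIFORM DEVIATION INEQUALITIES

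The first lemma follows Maurer and Pontil (2019).

**Lemma 2.** *Let $U=(U_b)_b$ have finitely many independent coordinates, and let $(F_t)$ be a finite family of bounded functions of $U$. Take independent copies $U^+,U^-$, and write $U^\varepsilon=(U_b^{\varepsilon_b})_b$ for a sign vector $\varepsilon$. Suppose that Euclidean vectors $v_b(t)$, which may depend on $U^\pm$ but not on $\varepsilon$, satisfy*

$$\big|(F_t-F_{t'})(U^\varepsilon)-(F_t-F_{t'})(U^{\varepsilon'})\big|\le\|v_b(t)-v_b(t')\|$$

*whenever $\varepsilon$ and $\varepsilon'$ differ only at $b$. Then, for independent standard Gaussian vectors $g_b$,*

$$\mathbb E\max_t\big(F_t(U)-\mathbb EF_t\big)\le\sqrt{\pi/2}\ \mathbb E\max_t\sum_b\langle g_b,v_b(t)\rangle.$$

*Proof.* Let $\varepsilon$ be uniform and put $G_t=F_t(U^\varepsilon)-F_t(U^{-\varepsilon})$. By Jensen's inequality, the left side is at most $\mathbb E\max_tG_t$. Condition on $U^\pm$. The function $G_t$ is odd in $\varepsilon$, so its martingale expansion is $\sum_b\varepsilon_bd_{b,t}$, where $d_{b,t}$ depends only on the earlier signs. The hypothesis gives $|d_{b,t}-d_{b,t'}|\le\|v_b(t)-v_b(t')\|$.

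Fix $b$ and put $Z_t=\sqrt{\pi/2}\,\langle g_b,v_b(t)\rangle$. Given real numbers $a_t$, let $t_1$ maximize $a_t+d_{b,t}$ and let $t_2$ maximize $a_t-d_{b,t}$. Then

$$\begin{aligned}\mathbb E_{\varepsilon_b}\max_t(a_t+\varepsilon_bd_{b,t})&\le\tfrac12\big(a_{t_1}+a_{t_2}+\mathbb E|Z_{t_1}-Z_{t_2}|\big)\\&\le\tfrac12\big(a_{t_1}+a_{t_2}+\mathbb E|a_{t_1}-a_{t_2}+Z_{t_1}-Z_{t_2}|\big)\le\mathbb E\max_t(a_t+Z_t).\end{aligned}$$

The second inequality uses the symmetry of $Z_{t_1}-Z_{t_2}$. Apply this replacement to each $b$, from the last to the first. At each step the other terms do not depend on $\varepsilon_b$. □

For a set $I$ of training nodes, define

$$Y_I(\mathcal U)=\sup_{u\in\mathcal U,\ \|W\|_F\le1}\ \sum_{i\in I}\Big(\mathbb E\big[u(W^\top z_i,y_i)\mid\text{data}\big]-\mathbb E\,u(W^\top z_i,y_i)\Big).$$

**Lemma 3.** *(a) If $\mathcal U$ is $h$-smooth, then $\mathbb EY_{[N]}(\mathcal U)\lesssim w\sqrt{f_L\kappa N\,\Gamma(h)}$.*

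*(b) If $\mathcal U$ is $h$-rough and $I$ is a color class from Definition 1, then $\mathbb EY_I(\mathcal U)\lesssim w\sqrt{f_L|I|\,\Gamma(h)}$.*

*Proof.* **The index set.** Let $r=\min\{1,h\sqrt{f_0}\}$. Take an $r$-net $\mathcal W$ of the Frobenius unit ball. It can be chosen as $\{0\}$ if $r=1$, and with at most $(3/r)^{f_0f_L}$ points otherwise. In both cases,

$$\log|\mathcal W|+f_Lr^2/h^2\lesssim f_LH(h).\tag{6}$$

Write each weight matrix as $W=\bar W+V$ with $\bar W\in\mathcal W$ and $\|V\|_F\le r$. We index the process by $t=(\tau,V)$, where $\tau=(u,\bar W)$. Put

$$\mathsf d(\tau,\tau')=\|u-u'\|+\mathbf 1\{\bar W\ne\bar W'\},$$

using the $C^1$ norm in (a) and the supremum norm in (b).

For each $k\ge0$, assign to $\tau$ a nearest point of a minimal $2^{-k}$-net for $\mathsf d$. Let $e(\tau)$ be the concatenation, over $k$, of $2^{-k}$ times the indicator vector of that point. On a finite index set, finitely many $k$ suffice. If $\mathsf d(\tau,\tau')>2^{1-k}$, the two assigned points differ. Since $\mathsf d$ is bounded, it follows that $\mathsf d(\tau,\tau')\lesssim\|e(\tau)-e(\tau')\|$. The bound on the maximum of finitely many Gaussians gives

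$$\mathbb E\max_\tau\langle g,e(\tau)\rangle\lesssim\sum_{k\ge0}2^{-k}\sqrt{2^k/h+\log|\mathcal W|}\lesssim\sqrt{f_L\Gamma(h)}.\tag{7}$$

**Part (a).** The variables $U_b=(x_j,y_j)_{j\in b}$ are independent. Let $F_t=\sum_iu(W^\top z_i,y_i)$. Jensen's inequality gives $\mathbb EY_{[N]}\le\mathbb E\sup_t(F_t-\mathbb EF_t)$.

Fix $U^\pm$ and two indices $t,t'$. Put $\Delta=V-V'$, $\mathsf d=\mathsf d(\tau,\tau')$, and

$$\beta_j=1+\|x_j^+\|+\|x_j^-\|,\qquad \iota_i=\mathbf 1\Big\{\sum_jT_{ij}\beta_j\ge m-2\Big\},$$

$$\nu_j=\big(\|\Delta^\top x_j^+\|^2+\|\Delta^\top x_j^-\|^2\big)^{1/2},\qquad\bar\nu_i=\sum_jT_{ij}\nu_j.$$

Let $K_i$ be the convex hull of the points $z_i(U^\varepsilon)$. On $K_i$ we have $\|z\|\le\sum_jT_{ij}\beta_j$ and $\|\Delta^\top z\|\le\bar\nu_i$.

Consider $\varphi(z,y)=u(W^\top z,y)-u'(W'^\top z,y)$. If $\iota_i=0$, it vanishes on $K_i$. In general, for $z\in K_i$ and every vector $x$,

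$$|\varphi|\lesssim\mathsf d+\bar\nu_i,\qquad|\langle\nabla_z\varphi,x\rangle|\lesssim(\mathsf d+\bar\nu_i/h)\|x\|+\|\Delta^\top x\|.\tag{8}$$

Indeed, if $\bar W=\bar W'$, then $W-W'=\Delta$ and (8) follows from $h$-smoothness. Otherwise $\mathsf d\ge1$, and (8) follows from the bound on the $C^1$ norms.

Flipping the sign of block $b$ moves $z_i$ within $K_i$ by $\pm\sum_{j\in b}T_{ij}(x_j^+-x_j^-)$. It changes $y_i$ only if $i\in b$. Define

$$\alpha_{ib}=\iota_i\Big(\mathbf 1_{i\in b}+\sum_{j\in b}T_{ij}\beta_j\Big),\qquad\alpha_b=\sum_i\alpha_{ib},\qquad\gamma_{bj}=\sum_i(\alpha_{ib}+\iota_i\mathbf 1_{j\in b})T_{ij}.$$

These numbers depend only on $U^\pm$, and $\sum_j\gamma_{bj}\le2\alpha_b$. By (8), the flip changes $F_t-F_{t'}$ by at most a constant times

$$\alpha_b\mathsf d+\frac1h\sum_j\gamma_{bj}\nu_j\le\alpha_b\mathsf d+\frac1h\Big(2\alpha_b\sum_j\gamma_{bj}\nu_j^2\Big)^{1/2}.$$

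So Lemma 2 applies, for a suitable constant $C$, with

$$v_b(t)=C\Big(\alpha_be(\tau),\ \big(h^{-1}\sqrt{\alpha_b\gamma_{bj}}\;V^\top x_j^\pm\big)_{j,\pm}\Big).$$

For any vectors $x_k$ and independent standard Gaussian vectors $g_k\in\mathbb R^{f_L}$,

$$\mathbb E\sup_{\|V\|_F\le r}\sum_k\langle g_k,V^\top x_k\rangle=r\,\mathbb E\Big\|\sum_kx_kg_k^\top\Big\|_F\le r\Big(f_L\sum_k\|x_k\|^2\Big)^{1/2}.\tag{9}$$

Put $\alpha_b'=\sum_j\gamma_{bj}\beta_j^2$. Combining (6), (7) and (9) gives

$$\mathbb EY_{[N]}\lesssim\sqrt{f_L\Gamma(h)}\ \Big(\sum_b\mathbb E[\alpha_b^2+\alpha_b\alpha_b']\Big)^{1/2}.$$

Both $\alpha_b$ and $\alpha_b'$ are linear combinations of variables of the form $\iota_i$ times at most three factors $\beta_j$. The coefficients are deterministic and nonnegative, and they sum to at most $2\lambda_b$. Markov's inequality with moments of order $8p$ gives $\|\iota_i\|_{L^4}\lesssim w$. By the inequalities of Hölder and Minkowski, $\alpha_b$ and $\alpha_b'$ have $L^2$ norm $O(w\lambda_b)$. Now (4) proves (a).

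**Part (b).** The variable $Y_I$ depends only on the labels and the marginal laws of the $z_i$. We may therefore draw the $z_i$ independently given the data. Then the pairs $U_i=(z_i,y_i)$, $i\in I$, are independent, and Jensen's inequality applies as before with $F_t=\sum_{i\in I}u(W^\top z_i,y_i)$.

Now put $\iota_i=\mathbf 1\{\|z_i^+\|+\|z_i^-\|\ge m-2\}$. Roughness gives $|\varphi(z_i^\pm,y_i^\pm)|\lesssim\iota_i(\mathsf d+\|\Delta^\top z_i^\pm\|/h)$. So Lemma 2 applies with

$$v_i(t)=C\iota_i\big(e(\tau),\ h^{-1}V^\top z_i^+,\ h^{-1}V^\top z_i^-\big).$$

We have $\mathbb E[\iota_i(1+\|z_i^+\|^2+\|z_i^-\|^2)]\lesssim w^2$. Together with (6), (7) and (9), this proves (b). □

## D GENERALIZATION GUARANTEES

*Proof of Theorem 1.* Let $X_W,X_W'$ be the quantile functions of the empirical and population measures for the layer $\ell_m$. Define

$$E_m=\sup_W\int_0^1|X_W-X_W'|^p,\qquad D_h=\sup_W\int_0^1c_h(X_W-X_W'),\qquad D_0=\sup_W\int_0^1|X_W-X_W'|.$$

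We show that, for all $q\ge1$,

$$\|E_m\|_{L^q}\lesssim w\Big(\sqrt{f_L}\,\mathcal R_p^++\sqrt{q\bar\kappa/N}\Big).\tag{10}$$

We use three simple facts. Since $1\le\Gamma(1)\le2$, we have $\mathcal R_p\ge\sqrt{\bar\kappa/N}$. The color classes satisfy $\sum_I\sqrt{|I|}\le\sqrt{\chi N}$. Finally, Markov's inequality gives

$$\Pr(\|z_i\|\ge m-1\mid\text{data})\lesssim w^2\le w.\tag{11}$$

**Step 1: the case $\chi\le\kappa$.** Since $|X_W-X'_W|\le1$, duality for $W_1$ gives $E_m\le D_0\le N^{-1}\sum_IY_I(\mathcal L)$. By (11), changing one of the independent pairs in $I$ changes $Y_I(\mathcal L)$ by $O(w)$. Lemma 3(b) with $h=1$ and bounded differences give

$$\|Y_I(\mathcal L)\|_{L^q}\lesssim w\sqrt{|I|}\,\big(\sqrt{f_L}+\sqrt q\big).$$

Summing over $I$ proves (10). In Steps 2–4 we assume $\kappa<\chi$.

**Step 2: bounds at one scale.** Lemmas 1 and 3 give, for every $h\in(0,1]$,

$$\mathbb ED_h\lesssim w\sqrt{\frac{f_L\kappa\Gamma(h)}N},\qquad\mathbb ED_0\lesssim w\big(\sqrt\kappa+h\sqrt\chi\big)\sqrt{\frac{f_L\Gamma(h)}N}.\tag{12}$$

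**Step 3: the expectation.** We claim that $\mathbb EE_m\lesssim w\sqrt{f_L}\,\mathcal R_p^+$. For $p\ge2$ this follows from $E_m\le D_1$ and (12).

Let $1\le p<2$. Put $h_1=\sqrt{\kappa/\chi}$, and let $h_2$ be the largest $h\in(0,1]$ with $\kappa\Gamma(h)\ge Nh^2$. Set $h_*=\max\{h_1,h_2\}$. For $h\in[h_*,1]$ we have $\kappa/h^2\le\chi$ and $\kappa\Gamma(h)\le2Nh^2$. Hence

$$h^{p-1}\sqrt{\kappa\Gamma(h)/N}\le\sqrt2\,\mathcal R_p\qquad(h_*\le h\le1).\tag{13}$$

Let $\mathcal H=\{2^kh_*:k\ge0\}\cap(0,1]$ if $p>1$, and let $\mathcal H=\{h_*\}$ if $p=1$. For $|t|\le1$,

$$|t|^p\le\min\{|t|,h_*\}^p+2\sum_{h\in\mathcal H}h^{p-1}c_h(t).\tag{14}$$

To check this for $|t|>h_*$, take the largest $h\in\mathcal H$ with $h\le|t|$. Then $c_h(t)=|t|$ and $|t|^{p-1}\le2h^{p-1}$.

Apply (14) to $t=X_W-X_W'$, and consider its first term.

- If $h_*=h_1$, it contributes at most $h_*^{p-1}\mathbb ED_0$. This is $O(w\sqrt{f_L}\,\mathcal R_p)$, by (12) and (13) at $h_*$.
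- If $h_*=h_2$, then $\mathcal R_p(h_*)=h_*^p$. By (11), $X_W$ and $X'_W$ vanish outside a set of measure $O(w)$. The contribution is therefore $O(w\mathcal R_p)$.

By (12), the sum in (14) contributes at most a constant times

$$w\sqrt{\frac{f_L\kappa}N}\Big(\sum_{h\in\mathcal H}h^{p-3/2}+\sum_{h\in\mathcal H}h^{p-1}\sqrt{H(h)}\Big).$$

By (13), it is enough to compare each sum with its largest term. For $p=1$ there is only one term, so let $1<p<2$.

The first sum is geometric unless $p=3/2$. In that case it equals $|\mathcal H|\le1+\frac12\log_2(\chi/\kappa)$, which gives the extra term in $\mathcal R_{3/2}^+$.

In the second sum, the terms with $h\ge f_0^{-1/2}$ are comparable to the geometric sequence $h^{p-2}$. For $h<f_0^{-1/2}$ we have $H(2^{-k}h)\le(2k+1)H(h)$, and $\sum_k2^{-k(p-1)}\sqrt{2k+1}<\infty$. So this sum is comparable to its largest term, and the claim follows.

**Step 4: concentration.** Change the data of one block $b$. The function $|t|^p$ is $p$-Lipschitz on $[-1,1]$. So $E_m$ changes by at most $p$ times the supremum over $W$ of the $W_1$ distance between the old and new empirical measures.

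Couple the old and new features so that they agree outside $b$, and mark the new ones with a prime. For every $W$, that distance is at most

$$\frac1N\sum_i\mathbb E\Big[\Big(\mathbf 1_{i\in b}+\sum_{j\in b}T_{ij}\|x_j-x_j'\|\Big)\mathbf 1\{\max(\|z_i\|,\|z_i'\|)\ge m-1\}\Big]\lesssim\frac{w\lambda_b}N.$$

The expectation is over the features only, and the last step uses Cauchy–Schwarz and (11). Bounded differences and (4) give $\|E_m-\mathbb EE_m\|_{L^q}\lesssim w\sqrt{q\kappa/N}$. This proves (10).

**Step 5: summing the layers.** Each $\ell_m$ is a nondecreasing function of $\tilde\ell$. The quantile function of $\tilde\ell$ is therefore the sum of those of the layers. Minkowski's inequality gives $\mathcal E_p^{1/p}\le\Lambda\sum_mE_m^{1/p}$, and a second application gives

$$\|\mathcal E_p\|_{L^q}\le\Lambda^p\Big(\sum_m\|E_m\|_{L^q}^{1/p}\Big)^p\lesssim\Lambda^p\Big(\sqrt{f_L}\,\mathcal R_p^++\sqrt{q\bar\kappa/N}\Big).$$

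Here we used $w^{1/p}=(1+m)^{-2}$. The choice $q=1$ gives the bound in expectation. Markov's inequality with $q=1+\log(1/\delta)$ gives the bound in probability. □

*Proof of Corollary 1.* Take $\kappa=n$, so that $\bar\kappa=\chi$ and $\mathcal R_p^+=\mathcal R_p$. Since $\Gamma(h)\le2/h^2$, we have $\mathcal R_p\le\sqrt{2\chi/N}$. □

*Proof of Corollary 2.* We have $1/h\le\Gamma(h)\le(1+\sqrt{f_0})/h$. We also have $\Gamma(h)\le2/h^2$, with $\Gamma(h)\ge(\log2)/h^2$ when $h\ge f_0^{-1/2}$. We therefore evaluate (3) with $\Gamma(h)$ replaced by $h^{-\gamma}$, where $\gamma=1$ for the first row and $\gamma=2$ for the second.

Put $k=\min\{\chi,N^{2/(2+\gamma)}\}$. For $h\le k^{-1/2}$, the expression equals $\min\{h^p,h^{p-\gamma/2}\sqrt{\chi/N}\}$, which is nondecreasing in $h$. For $h\ge k^{-1/2}$, it equals $h^{p-1-\gamma/2}N^{-1/2}$. The supremum is thus $N^{-1/2}k^{(1+\gamma/2-p)_+/2}$. It is attained at $h=k^{-1/2}$ or $h=1$. When $\gamma=2$ and $f_0\ge k$, the lower bound on $\Gamma$ applies at both points. □

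## E LOWER BOUND

*Proof of Theorem 2.* It suffices to construct, for each $h\in(0,1]$, an instance with $\mathbb E\,\mathcal E_p\gtrsim\mathcal R_p(h)$.

**Groups.** We use $JK$ groups, indexed by $(a,k)\in[J]\times[K]$, and an integer $Q$. There are two options.

1. Take $J=Q=1$ and $K=\lfloor1/h\rfloor$. Then $JK\ge1/(2h)$.
2. If $f_0\ge2$, take $J=\min\{f_0-1,\lfloor h^{-2}\rfloor\}$, $K=1+\lfloor\log_4(1/(h\sqrt J))\rfloor$ and $Q=2^K$.

In option 2 we have $JK\gtrsim H(h)$. Indeed, either $J\ge h^{-2}/2\ge H(h)/2$, or $J\ge f_0/2$ and $K\gtrsim\log(1+1/(f_0h^2))$. If $f_0=1$, then $H(h)\le1/h$. So some available option has $JK\gtrsim\Gamma(h)$, and we choose it. Both options satisfy

$$\sqrt J\,KQh\le4.\tag{15}$$

**Graph.** Let $s=\min\{\chi,\kappa\lfloor h^{-2}\rfloor\}$, so that $s\ge\frac12\min\{\chi,\kappa/h^2\}$. Form $\lfloor N/s\rfloor$ clusters of $s$ training nodes, and spread the clusters as evenly as possible over the groups. Make the nodes of each cluster the leaves of at most $\kappa$ disjoint stars, each with at most $h^{-2}$ leaves. The centers are not training nodes. Any remaining training nodes are isolated and have feature $0$.

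In a star with $l$ leaves, $S$ gives a leaf the weight $1/2$ on itself and $1/\sqrt{2(l+1)}$ on the center. Hence $\rho=1$.

**Data.** Put $\eta=h/32$, and let $e_0,\dots,e_J$ be orthonormal vectors, except that $e_1=0$ in option 1. Give each cluster $c$ an independent fair coin $\zeta_c\in\{0,1\}$. Every node has label $2$, and all covariances are zero. If $c$ lies in group $(a,k)$, then:

- each leaf has feature $4\eta kQe_0+\frac12e_a$;
- each center with $l$ leaves has feature $\sqrt{2(l+1)}\,\eta\zeta_ce_0$.

By (15) and $l\le h^{-2}$, all these norms are less than $1$. The centers of a cluster form one block, and all other blocks are single nodes. Different clusters are independent and $s\le\chi$, so the sample is $\chi$-colorable. A leaf of $c$ has the updated feature

$$\xi^s=\eta(2kQ+\zeta_c)e_0+\tfrac14e_a.$$

**Weights.** Let $Z_{ak}=\sum_{c\in(a,k)}(\zeta_c-\frac12)$. In option 2, let $q_a\in\{0,\dots,Q-1\}$ have $k$th binary digit $\mathbf 1\{Z_{ak}\ge0\}$. In option 1, let $q_1=0$. Take $W=(\theta,0)$, where

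$$\theta=\tfrac12e_0+4\eta\sum_aq_ae_a.$$

By (15), $\|W\|_F\le1$. The first logit of a leaf is $\frac\eta2\big(2(kQ+q_a)+\zeta_c\big)\ge0$, so ReLU leaves it unchanged. Its loss is $t_{2(kQ+q_a)+\zeta_c}$, where $t_j=\log(1+e^{\eta j/2})$. The points $t_j$ with $j\ge0$ are at least $\eta/4$ apart.

**Transport cost.** Both loss measures are supported on these points, and

$$\widehat{\mathbb P}_W-\mathbb P_W=\frac sN\sum_{a,k}Z_{ak}\big(\delta_{t_{2(kQ+q_a)+1}}-\delta_{t_{2(kQ+q_a)}}\big).$$

The integer $kQ+q_a$ determines $k$ and $q_a$. It therefore determines the group in option 1, and whether $Z_{ak}\ge0$ in option 2. So no terms cancel. Every coupling must move mass at least $\frac sN\sum_{a,k}|Z_{ak}|$ over a distance at least $\eta/4$.

By Khintchine's inequality, a group with $g$ clusters has $\mathbb E|Z_{ak}|\gtrsim\sqrt g$. The clusters are evenly spread, so

$$\mathbb E\,\mathcal E_p\gtrsim h^p\,\frac sN\min\Big\{\frac Ns,\sqrt{\frac{NJK}s}\Big\}=h^p\min\Big\{1,\sqrt{\frac{sJK}N}\Big\}\gtrsim\mathcal R_p(h).\qquad\square$$

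The zero covariances are not essential. Adding independent noise with covariance $\tau^2I$ to every node moves each loss measure by $O(\tau)$ in $W_p$, uniformly in $W$. For small $\tau>0$, the same lower bound therefore holds with nondegenerate Gaussian features.
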